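# On the asymptotic distribution of the simulated annealing algorithm under a nonlinear parameter dependent penalization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the simulated annealing chain on a finite set whose infeasible states carry diverging penalties. The generation matrix is fixed, symmetric and irreducible, and the cooling schedule is any nonincreasing sequence tending to zero. The Boltzmann weights of the infeasible states, relative to a worst feasible state, are assumed to have bounded variation. This covers every monotone penalization.

We prove that the probability of each feasible state converges, and we characterize the states with a positive limit by means of cuts that move in time. The same cuts give a necessary condition for these probabilities to be asymptotically equal to their equilibrium values from every start. The condition is sufficient when the infeasible mass is negligible, for instance when every infeasible state has a fixed descending path to the feasible set. For linear penalties both results extend to all states, without side conditions. An example shows that, for monotone penalizations, divergence of Hajek's depth series is not necessary for convergence.

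## 1 Introduction

Constraints that obstruct the moves of an annealing algorithm are often relaxed, and their violation is charged at a price that grows during the run. Schuur [14] modelled this by a cost function that depends on the control parameter $c$ and tends to infinity on the infeasible states as $c\downarrow0$. He proved that the equilibrium distribution tends to the uniform distribution on the optimal solutions. The error is of order $e^{-\delta/c}$, where $\delta$ is the gap between the two lowest feasible costs.

The algorithm, however, makes only finitely many steps at each value of $c$. Two questions therefore remain: where does its distribution go, and when does it obey the equilibrium asymptotics?

Without penalties, Hajek [7] gave a necessary and sufficient condition for convergence to the optimal set, namely the divergence of a series built from the depths of the local minima. Niemiro and Pokarowski [10] described the tail events of such chains, and precise rates were studied in [2], [3]. Sufficient conditions are known for time dependent costs [4], [5], [13], and for linear penalizations, in which a fixed penalty function is multiplied by a growing factor [6], [12], [17]. The closest earlier work is that of Ohlmann, Bean and Henderson [11], who extended Hajek's necessary and sufficient condition to linear penalizations.

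Under a linear penalization the order of the states eventually stops changing. In Schuur's model it may change forever, even if each penalty increases, and then the depths no longer decide the outcome. We replace them by cuts that may move at a price.

Moving sets of states are known as jets in the theory of inhomogeneous chains, see Sonin [15]. They characterize ergodicity for doubly stochastic chains [16], and for chains with an absolute probability sequence bounded away from zero [1]. Here the weights vanish on many scales. We also treat chains that are not ergodic, and we determine exponentially small probabilities up to a factor $1+o(1)$.

Section 2 states the assumptions, of which the main ones are a fixed symmetric generation matrix and a bounded variation condition. Section 3 develops the estimates for moving cuts. In section 4 we show that the probabilities of the feasible states converge under every nonincreasing schedule, and we identify the support of the limit. In section 5 we determine when they follow the equilibrium asymptotics. To exclude a loss of mass to infeasible states we need a side condition, which holds in the presence of descending paths and can be dispensed with for linear penalizations. Section 6 compares cuts with depths and gives examples. Section 7 discusses consequences and limitations.

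## 2 Outline of the penalized annealing algorithm

Let $f$ be a nonconstant real function on a finite set $S$, with minimum $f_{opt}$, maximum $f_{max}$ and set of minimizers $S_{opt}$. Let $\bar S\supset S$ have $N$ elements. The states outside $S$ are called infeasible. Let $G$ be a symmetric irreducible stochastic matrix on $\bar S$, with least positive entry $g$. Neighbours and paths refer to the graph of its positive entries.

At step $n$ the algorithm uses a control parameter $c_n>0$ and an extension $f_n$ of $f$ to $\bar S$. Throughout, $c_n$ is nonincreasing and tends to zero, and $f_n(i)\to\infty$ for each infeasible $i$. In [14] one has $f_n=\bar f_{c_n}$, where $\bar f_c(i)\to\infty$ as $c\downarrow0$ for infeasible $i$. Put

$$w_n(i)=\exp\Big(\frac{f_{opt}-f_n(i)}{c_n}\Big),\qquad P_n(i,j)=G_{ij}\min\Big(1,\frac{w_n(j)}{w_n(i)}\Big)\quad(i\ne j),\tag{2.1}$$

and complete $P_n$ to a stochastic matrix. Then $w_nP_n=w_n$, and the equilibrium probability of $i$ is $(1+o(1))\,w_n(i)/|S_{opt}|$.

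The algorithm is the Markov chain that moves from $X_n$ to $X_{n+1}$ according to $P_n$. A *start* is a condition $X_m=z$, and $\Pr_{m,z}$ is the corresponding probability. We write $\|\cdot\|$ for the $\ell^1$ norm and $w(A)=\sum_{i\in A}w(i)$.

Our hypothesis on the penalization is the following.

**(V)** *For each infeasible $i$, the sequence $\exp((f_{max}-f_n(i))/c_n)$ has bounded variation.*

**Lemma 2.1** *Each of the following implies (V).*

1. *For each infeasible $i$, the sequence $f_n(i)$ is eventually nondecreasing.*
2. *$f_n=\bar f_{c_n}$, and $\sum_c e^{-K/c}<\infty$ for some $K>0$, where $c$ runs through the distinct values of $c_n$.*
3. *$f_n=\bar f_{c_n}$, and for small $c$ each $\bar f_c(i)$ is differentiable with $|\partial_c\bar f_c(i)|\le e^{K/c}$, for some $K>0$.*

**Proof** In case 1 the sequence in (V) is eventually nonincreasing. In case 2 it changes only when $c_n$ does, and it is eventually at most $e^{-K/c_n}$. In case 3 put $s=(\bar f_c(i)-f_{max})/c$. Then $|\partial_c e^{-s}|\le e^{-s}(s+e^{K/c})/c$, which is bounded near $0$ because $sc\to\infty$. A Lipschitz function of the monotone sequence $c_n$ has bounded variation. □

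Case 1 contains the practical condition (PC) of [14]. Case 2 allows every penalization of [14] if, for example, $c$ is lowered geometrically, with any number of steps at each value.

Sometimes infeasible states can be treated in the same way as feasible ones. Let $S\subset R\subset\bar S$, and let $R$ be partitioned into nonempty *levels* $T_0,\dots,T_r$. Denote the states below and above level $k$ by

$$L_k=T_0\cup\dots\cup T_{k-1},\qquad H_k=\bar S\setminus(L_k\cup T_k).$$

We call $R$ *ranked* if it has such a partition with the following properties.

**(R1)** For large $n$, the function $w_n$ takes a single value $\omega_n^k$ on $T_k$, and the ratios $\omega_n^k/\omega_n^{k-1}$ are nonincreasing in $n$.

**(R2)** For $i\in H_k$, the sequence $w_n(i)/\omega_n^k$ tends to zero and has bounded variation.

Necessarily $T_0=S_{opt}$, $\omega_n^0=1$ and $r\ge1$. There are two main instances.

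- Under (V), the set $R=S$ is ranked by the level sets of $f$. This is because a product of sequences of bounded variation has bounded variation.
- Consider a linear penalization $f_n=\tilde f+\lambda_n\varphi$, where $\varphi\ge0$ vanishes exactly on $S$ and $\lambda_n$ is nondecreasing and unbounded. Then $R=\bar S$ is ranked by the level sets of $(\varphi,\tilde f)$ in lexicographic order. Indeed, the cost difference between two levels is eventually positive and nondecreasing.

## 3 Moving cuts

From now on $R$ is ranked. We fix a level $k$ and omit it from the notation where possible. Put

$$v_n(i)=\min\big(1,w_n(i)/\omega_n\big),\qquad F_n(i,j)=G_{ij}\min\big(v_n(i),v_n(j)\big)\quad(i\neq j).\tag{3.1}$$

Define $F_n(i,i)\ge0$ so that row $i$ of the symmetric matrix $F_n$ has sum $v_n(i)$.

Let $\varepsilon_m$ be the maximum over all levels of $\sum_{n\ge m}\|v_{n+1}-v_n\|$. It decreases to zero. Choose $n_0$ so that from time $n_0$ on, and on every level, (R1) holds, $v_n=1$ off $H$, and $\varepsilon_n\le\frac12$. All times in this section are at least $n_0$. Since $v_n\to0$ on $H$,

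$$v_n(H)\le\sum_{l\ge n}\|v_{l+1}-v_l\|\le\varepsilon_n.\tag{3.2}$$

In particular $v_n=w_n/\omega_n$ off $L$, while $w_n\ge\omega_n$ on $L$. It follows that

$$v_n(i)P_n(i,j)=F_n(i,j)\ \ (i\notin L),\qquad v_n(i)P_n(i,j)\le F_n(i,j)\ \ (i\in L,\ j\in H).\tag{3.3}$$

A *cut* is a sequence $(A_n)$ of subsets of $\bar S\setminus L$. Its *capacity* on the time interval $[a,b]$ is $\sum_{a\le n<b}\gamma_n$, where

$$\gamma_n=\sum_{i\in A_n,\ j\notin A_n}F_n(i,j)+v_n(A_n\triangle A_{n+1}).\tag{3.4}$$

The first term is the equilibrium flow across the cut, and the second is the price of moving it. Two notions will govern our results.

- A nonempty set $D\subset T$ is a *trap* if some cut with $\sum_n\gamma_n<\infty$ has $A_n\cap T=D$ for all large $n$.
- $\Phi(a,b)=\Phi_k(a,b)$ is the least capacity on $[a,b]$ of a cut with $A_n\cap T\ne\emptyset$ for $a\le n\le b$.

On level $0$ the cut $A_n=\bar S$ shows that $S_{opt}$ is a trap. The capacity of the intersection or the difference of two cuts is at most the sum of their capacities. Hence the minimal traps are pairwise disjoint, and every trap is a union of minimal ones.

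Our first estimate says that the chain is unlikely to be found above a level it has already reached.

**Lemma 3.1** *If $z\notin H$ and $n\ge m$, then $\Pr_{m,z}(X_n\in H)\le\varepsilon_m$.*

**Proof** Let $\mu_n$ be the law of $X_n$ and put $e_n=(\mu_n-v_n)^+$. Then $e_m=0$, and every $e_n$ vanishes off $H$. By (3.3) we have $v_nP_n\le v_n$ on $H$, so $\mu_{n+1}\le v_n+e_nP_n$ there. Therefore $\|e_{n+1}\|\le\|e_n\|+\|v_{n+1}-v_n\|$. Now use $\mu_n(H)\le\|e_n\|+v_n(H)$ and the first inequality in (3.2). □

Given a cut and a state $x\in A_m\cap T$, define

$$\tilde\mu_n(i)=\Pr\nolimits_{m,x}\big(X_n=i,\ X_l\in A_l\text{ for }m\le l\le n\big),$$

and a truncated version of it,

$$\nu_m=1_{\{x\}},\qquad \nu_{n+1}=1_{A_{n+1}}\min(\nu_nP_n,\,v_{n+1}).\tag{3.5}$$

**Lemma 3.2** *We have $\nu_n\le\tilde\mu_n$ and $\|\tilde\mu_n-\nu_n\|\le\varepsilon_m$. Moreover,*

$$\Pr\nolimits_{m,x}(X_n\in A_n\cap T)\ge1-2\varepsilon_m-\sum_{m\le l<n}\gamma_l.\tag{3.6}$$

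**Proof** The vector $\nu_n$ is at most $v_n$ and vanishes on $L$. By (3.3), $\nu_n(i)P_n(i,j)\le F_n(i,j)$, and so $\nu_nP_n\le v_n$. The minimum in (3.5) therefore removes a mass of at most $\|v_{n+1}-v_n\|$. The first two assertions follow by induction.

The indicator in (3.5) removes a mass of at most $\sum_{i\in A_n,\,j\notin A_{n+1}}F_n(i,j)\le\gamma_n$. Hence $\|\nu_n\|\ge1-\varepsilon_m-\sum_{m\le l<n}\gamma_l$. Together with Lemma 3.1 this gives (3.6). □

Thus a cut of small capacity confines the chain. Conversely, the chain itself produces cuts of bounded capacity. The next lemma is a quantitative relative of Sonin's separation theorem [15]. Its proof uses the curve of Lovász and Simonovits [9] in dual form. Monotone partial sums were used for a similar purpose by Hendrickx and Tsitsiklis [8].

**Lemma 3.3** *Take $A_n=\bar S\setminus L$ in (3.5) and put $u_n=\nu_n/v_n$. Let $\gamma_n(t)$ be the quantity (3.4) for the cut $(\{u_n>t\})_{n\ge m}$. Then*

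$$\sum_{n\ge m}\int_0^1\gamma_n(t)\,dt\le\Lambda:=20N^32^N/g.\tag{3.7}$$

**Proof** Put

$$\hat u_n(j)=\frac1{v_n(j)}\sum_iF_n(i,j)u_n(i).$$

Both $u_n$ and $\hat u_n$ take values in $[0,1]$, and $v_n\hat u_n=\nu_nP_n\ge\nu_{n+1}$. For $B\subset\bar S$ define

$$\Psi(u,v,B)=\min_{0\le s\le1}\Big[s\,v(B)+\sum_iv(i)(u(i)-s)^+\Big],$$

and let $\Delta_n(B)=\Psi(u_n,v_n,B)-\Psi(\hat u_n,v_n,B)$. At a given $s$, the two expressions being minimized differ by

$$\ell_n(s)=\sum_j\Big[\sum_iF_n(i,j)(u_n(i)-s)^+-v_n(j)(\hat u_n(j)-s)^+\Big].\tag{3.8}$$

Each bracket is nonnegative by Jensen's inequality, so $\Delta_n(B)\ge0$.

Suppose that $B=\{u_n>t\}$ with $0\le t\le1$. The expression defining $\Psi(u_n,v_n,B)$ is at least $\nu_n(B)$ for every $s$, with equality at $s=t$. Hence $\Delta_n(B)\ge\ell_n(t)$. At $t=\hat u_n(j)$, the $j$-th bracket in (3.8) equals $\frac12\sum_iF_n(i,j)|u_n(i)-\hat u_n(j)|$. Summing over $j$ gives

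$$\sum_{i,j}F_n(i,j)|u_n(i)-\hat u_n(j)|\le2N\sum_{B\subset\bar S}\Delta_n(B).\tag{3.9}$$

Since $v_{n+1}u_{n+1}\le v_n\hat u_n$, we have

$$\Psi(u_{n+1},v_{n+1},B)\le\Psi(\hat u_n,v_n,B)+2\|v_{n+1}-v_n\|.$$

Also $\Psi\ge0$ and $\Psi(u_m,v_m,B)\le1$. By telescoping, $\sum_n\Delta_n(B)\le1+2\varepsilon_m\le2$ for each $B$. Furthermore,

$$\sum_jv_n(j)|\hat u_n(j)-u_{n+1}(j)|\le\|\nu_n\|-\|\nu_{n+1}\|+\|v_{n+1}-v_n\|,$$

and the right side has sum at most $\frac32$ over $n$. With (3.9) we obtain

$$\sum_{n\ge m}\Gamma_n\le5N2^N,\qquad\text{where }\ \Gamma_n=\sum_{i,j}F_n(i,j)|u_n(i)-u_{n+1}(j)|.\tag{3.10}$$

It remains to separate the differences in space from those in time. Fix $n$, and put $\xi=u_n-u_{n+1}$ and $\rho=v_n|\xi|$. Since

$$\xi(i)+\xi(j)=\big(u_n(i)-u_{n+1}(j)\big)+\big(u_n(j)-u_{n+1}(i)\big),$$

we have $\sum_{i,j}F_n(i,j)|\xi(i)+\xi(j)|\le2\Gamma_n$.

Let $i\ne j$ be neighbours with $v_n(i)\ge v_n(j)$. Then $F_n(i,j)\ge gv_n(j)$ and $F_n(i,i)\ge g(v_n(i)-v_n(j))$. Keeping only the terms $(i,i)$, $(i,j)$ and $(j,i)$, we find

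$$\big(v_n(i)-v_n(j)\big)|\xi(i)|+v_n(j)|\xi(i)+\xi(j)|\le\Gamma_n/g.\tag{3.11}$$

In particular $|\rho(i)-\rho(j)|\le\Gamma_n/g$ for all neighbours.

If $L\neq\emptyset$, then $\rho$ vanishes on $L$. If $L=\emptyset$, some $i\in T$ has a neighbour $j\in H$, and (3.2) and (3.11) give $\rho(i)\le2\Gamma_n/g$. In both cases irreducibility yields $\rho\le(N+1)\Gamma_n/g$ everywhere, so $\|\rho\|\le2N^2\Gamma_n/g$. Finally,

$$\int_0^1\gamma_n(t)\,dt=\frac12\sum_{i,j}F_n(i,j)|u_n(i)-u_n(j)|+\|\rho\|\le\frac12\Gamma_n+\frac32\|\rho\|\le\frac{4N^2}{g}\Gamma_n.\tag{3.12}$$

Now (3.10) gives (3.7). □

It follows that the chain descends when all cuts have large capacity. Let $\tau_k$ be the first time at which it is in $L_k$. We use the conventions $L_{r+1}=R$ and $1/0=\infty$.

**Lemma 3.4** *Let $z\in R$, $1\le k\le r$ and $m=t_r\le t_{r-1}\le\dots\le t_{k-1}$. Then*

$$\Pr\nolimits_{m,z}(\tau_k>t_{k-1})\le\sum_{l=k}^r\Big(2\varepsilon_m+\frac{N\Lambda}{\Phi_l(t_l,t_{l-1})}\Big).\tag{3.13}$$

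**Proof** First consider a single level $l$. Let $x\in T_l$ and $m\le m'\le a\le b$, and put $\beta=\Pr_{m',x}(\tau_l>b)$. Apply Lemma 3.3 with the start $(m',x)$. By Lemma 3.2 and (3.2), $\nu_n(T_l)\ge\beta-2\varepsilon_m$ for $m'\le n\le b$. For $0<t<(\beta-2\varepsilon_m)/N$, the sets $\{u_n>t\}$ therefore meet $T_l$ throughout $[a,b]$. By (3.7),

$$\beta\le2\varepsilon_m+N\Lambda/\Phi_l(a,b).$$

If $\tau_k>t_{k-1}$, there is an $l\in\{k,\dots,r\}$ with $\tau_{l+1}\le t_l$ and $\tau_l>t_{l-1}$. On that event the chain is in $T_l$ at time $\tau_{l+1}$. Apply the strong Markov property and the bound for $\beta$, and sum over $l$. □

## 4 The limit distribution

We can now answer the first question of the introduction. Recall that one may take $R=S$ under (V), and $R=\bar S$ for a linear penalization.

**Theorem 4.1** *Let $R$ be ranked. For every start $(m,z)$ and every $x\in R$, the limit*

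$$p_{m,z}(x)=\lim_{n\to\infty}\Pr\nolimits_{m,z}(X_n=x)$$

*exists. It has the following properties.*

1. *$p_{m,z}(x)>0$ if and only if $x$ belongs to a trap.*
2. *$p_{m,z}$ is constant on each minimal trap $D$. If $z\in D$, then $p_{m,z}(D)\to1$ as $m\to\infty$.*
3. *$p_{m,z}(R)=\Pr_{m,z}(X_n\in R\text{ infinitely often})$. This is at least $1-\varepsilon_m$ if $z\in R$ and $m\ge n_0$.*

**Proof** Fix a level, and consider the functions $u_n$ of Lemma 3.3. On $T$ we have $v_n=1$. By (3.7) and the identity in (3.12), $u_n(x)$ has bounded variation for $x\in T$. Let $u_\infty(x)$ be its limit.

For almost every $t\in(0,1)$, the cut $\{u_n>t\}$ has finite capacity and $t$ is not a value of $u_\infty$. For such $t$, the set $\{x\in T:u_\infty(x)>t\}$ is empty or a trap. Consequently $u_\infty$ vanishes outside the traps and is constant on each minimal trap.

Now take any start $(m,z)$, and let $l\ge\max(m,n_0)$. Let $\sigma$ be the first time from $l$ on at which the chain is outside $H$. For $x\in T$ and $n\ge l$, the event $X_n=x$ implies $\sigma\le n$. We condition on $(\sigma,X_\sigma)$.

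By Lemma 3.1 on level $k-1$, the probability of being at $x$ at time $n$ after a visit to $L$ during $[\sigma,n]$ is at most $\varepsilon_l$. (For $k=0$ there is no such visit.) If $X_\sigma\in T$, the probability of being at $x$ without such a visit lies between $u_n(x)$ and $u_n(x)+\varepsilon_l$, by Lemma 3.2. Here $u_n$ is formed with the start $(\sigma,X_\sigma)$.

By dominated convergence, all limit points of $\Pr_{m,z}(X_n=x)$ lie in $[p^l(x),\,p^l(x)+2\varepsilon_l]$, where

$$p^l(x)=E_{m,z}\big[u_\infty(x);\ \sigma<\infty,\ X_\sigma\in T\big].$$

Letting $l\to\infty$, we see that the limit exists and equals $\lim_lp^l(x)$. It therefore vanishes outside the traps and is constant on each minimal trap.

Let $D$ be a minimal trap and $y\in D$. Applying (3.6) to a cut that defines $D$ gives $p_{l,y}(D)\to1$ as $l\to\infty$. From any start, the state $y$ has positive probability at arbitrarily late times, because $G$ is irreducible. Hence $p_{m,z}(D)>0$. This completes assertions 1 and 2.

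Fatou's lemma gives $p_{m,z}(R)\le\Pr_{m,z}(X_n\in R\text{ infinitely often})$. For the reverse inequality, apply Lemma 3.1 on level $r$ at the first visit to $R$ after time $l$, and let $l\to\infty$. The same lemma gives the bound $1-\varepsilon_m$. □

We say that the chain *returns to $R$* if, from every start, it almost surely visits $R$ infinitely often. This is automatic for $R=\bar S$. The theorem has the following immediate consequence.

**Corollary 4.2** *Let $R$ be ranked. Then $\Pr(X_n\in S_{opt})\to1$ from every start if and only if the chain returns to $R$ and all traps lie in $S_{opt}$. The law of $X_n$ tends to the uniform distribution on $S_{opt}$ from every start if and only if the chain returns to $R$ and $S_{opt}$ is the only trap.*

For $R=S$ the return condition can often be checked directly. One useful property is the following.

**(D)** *Each infeasible state is joined to $S$ by a fixed path along which $f_n$ is nonincreasing for all large $n$.*

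Also, let $M_n$ be the least number such that each infeasible state is joined to $S$ by a path on which $f_n\le M_n$.

**Lemma 4.3** *Assume (V), and take $R=S\ne\bar S$.*

1. *If (D) holds, the chain returns to $S$. If in addition $\omega^r_{n+1}/\omega^r_n\to1$, then $\Pr(X_n\notin S)=o(\omega_n^r)$ from every start.*
2. *If $\sum_n\exp((f_{max}-M_n)/c_n)=\infty$, the chain returns to $S$.*

**Proof** Assume (D) and put $\pi_n=\Pr(X_n\notin S)$. At late times the chain reaches $S$ within $N$ steps with probability at least $g^N$, wherever it is. The probability of leaving $S$ at step $n$ is at most $\max_{j\notin S}\exp((f_{max}-f_n(j))/c_n)$. This is $o(\omega^r_n)$, because $f_n(j)\to\infty$. Hence

$$\pi_{n+N}\le(1-g^N)\pi_n+o(\omega_n^r).$$

This gives $\pi_n\to0$. If $\omega^r_{n+1}/\omega^r_n\to1$, dividing by $\omega^r_{n+N}$ also gives $\pi_n/\omega^r_n\to0$.

For assertion 2 we work on level $r$. Put $h_n(i)=\Pr_{n,i}(X_l\notin S\text{ for all }l\ge n)$. Then $h_n=0$ on $S$, and $h_n=P_nh_{n+1}$ off $S$. By (3.3),

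$$\sum_{i,j}F_n(i,j)\big(h_n(i)-h_{n+1}(j)\big)^2=\sum_iv_n(i)\big(h_{n+1}(i)^2-h_n(i)^2\big).\tag{4.1}$$

Summation by parts shows that the sum of (4.1) over $n$ is finite.

The sequence $\max_ih_n(i)$ is nondecreasing. Suppose that it is eventually at least $\beta>0$. Join a maximizer of $h_n$ to $S$ by a path of fewer than $N$ edges on which $f_n\le M_n$. Evaluate $h_n$ and $h_{n+1}$ alternately along this path, beginning with $h_n$. The first value is at least $\beta$ and the last is $0$, so two consecutive values differ by at least $\beta/N$. For large $n$ the left side of (4.1) is therefore at least

$$g(\beta/N)^2\exp\big((f_{max}-M_n)/c_n\big).$$

This contradicts summability. Hence $h_n=0$ for all $n$. □

## 5 Equilibrium asymptotics for the running algorithm

We turn to the second question. We ask when

$$\Pr(X_n=x)=\frac{1+o(1)}{|S_{opt}|}\exp\Big(\frac{f_{opt}-f_n(x)}{c_n}\Big)\qquad\text{for every }x\in R.\tag{5.1}$$

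This is much stronger than convergence in distribution, since the right side is exponentially small outside $S_{opt}$. The relevant condition is the following.

**(Q)** *On every level $k\ge1$, we have $\omega^k_b/\omega^k_a\to1$ along each sequence of intervals $[a,b]$ for which $a\to\infty$ and $\Phi_k(a,b)$ stays bounded.*

For $R=S$ this says that $1/c_b-1/c_a\to0$ along such intervals.

**Theorem 5.1** *Let $R$ be ranked.*

1. *If (5.1) holds from some start, then (Q) holds. If (5.1) holds from every start, then moreover $S_{opt}$ is a minimal trap.*
2. *Suppose that (Q) holds and that $S_{opt}$ is a minimal trap. Then (5.1) holds from every start for which*
$$\Pr(X_n\notin R)=o(\omega_n^r).\tag{5.2}$$
*For such a start, with $\delta=\min_{S\setminus S_{opt}}f-f_{opt}$,*
$$\Pr(X_n\notin S_{opt})=(1+o(1))\frac{|T_1|}{|S_{opt}|}\,e^{-\delta/c_n}.\tag{5.3}$$
3. *Suppose that $R=\bar S$, or that $R=S$ and (D) holds. Then (5.1) holds from every start if and only if (Q) holds and $S_{opt}$ is a minimal trap.*

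**Proof** Let $\mu_n$ be the law of $X_n$. By (R1), $w_n$ is eventually nonincreasing on $R$. On $H$ we have $w_n=\omega_nv_n$, and so

$$|w_{n+1}-w_n|\le\omega_{n+1}|v_{n+1}-v_n|+(\omega_n-\omega_{n+1})v_n.$$

With (3.2) this gives, on every level and for $a\ge n_0$,

$$\sum_{n\ge a}\sum_{i\in H}|w_{n+1}(i)-w_n(i)|\le2\varepsilon_a\omega_a.\tag{5.4}$$

*Necessity.* Assume (5.1) for one start, and fix $k\ge1$. First consider intervals with $a<b$ and $\Phi(a+1,b)\le\frac12$. Write $P_{n,b}=P_n\cdots P_{b-1}$. Since $w_nP_n=w_n$,

$$w_aP_{a,b}=w_b+\sum_{n=a}^{b-1}(w_n-w_{n+1})P_{n+1,b}.\tag{5.5}$$

Take a cut that realizes $\Phi(a+1,b)$. For each $n$ in the sum, choose a state in $A_{n+1}\cap T$. By (3.6), the chain started there at time $n+1$ is in $T$ at time $b$ with probability at least $\frac12-2\varepsilon_a$. The other states outside $H$ make nonnegative contributions to (5.5), and those in $H$ are controlled by (5.4). Hence

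$$(w_aP_{a,b})(T)\ge w_b(T)+\big(\tfrac12-2\varepsilon_a\big)(\omega_a-\omega_b)-2\varepsilon_a\omega_a.\tag{5.6}$$

On the other hand, (5.1) gives $w_a\le(1+o(1))|S_{opt}|\mu_a$ off $H$, while $w_a(H)\le\varepsilon_a\omega_a$. Using (5.1) again at time $b$, we obtain

$$(w_aP_{a,b})(T)\le(1+o(1))|S_{opt}|\mu_b(T)+\varepsilon_a\omega_a=w_b(T)+o(\omega_a)$$

as $a\to\infty$, uniformly in $b$. Comparison with (5.6) shows that $\omega_b/\omega_a\to1$ uniformly over these intervals.

Now let $\Phi(a,b)\le C$, and take a cut that realizes it. Put $a_0=a$. As long as $a_j<b$, let $a_{j+1}$ be the largest $t\le b$ with $\sum_{a_j<n<t}\gamma_n\le\frac12$. Then $a_{j+1}>a_j$, and $\sum_{a_j<n\le a_{j+1}}\gamma_n>\frac12$ unless $a_{j+1}=b$. Thus $[a,b]$ splits into at most $2C+1$ intervals of the kind just treated. This proves (Q). The second statement in assertion 1 follows from Theorem 4.1(2).

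*Sufficiency.* Assume the hypotheses of assertion 2, including (5.2). Since $\Phi_k(n,n+1)\le N$, condition (Q) implies

$$\omega^k_{n+1}/\omega^k_n\to1.\tag{5.7}$$

It also excludes traps on the levels $k\ge1$. Indeed, such a trap would keep $\Phi_k(a,b)$ bounded for all large $a$ and all $b$, although $\omega^k_b\to0$. By (5.2) and Theorem 4.1, the relation (5.1) holds on $T_0$.

We proceed by induction. Suppose that (5.1) holds on $L=L_k$, where $1\le k\le r$. Fix $0<\zeta<1$ and put

$$e_n=|S_{opt}|\mu_n-w_n,\qquad y_n=(|e_n|-\zeta w_n)^+.$$

For large $n$, the vector $y_n$ vanishes on $L$. From $e_{n+1}=e_nP_n+w_n-w_{n+1}$ and $w_nP_n=w_n$ we get

$$y_{n+1}\le1_{\bar S\setminus L}\big(y_nP_n+2|w_n-w_{n+1}|\big).$$

Iterating and using (5.4), we find for large $a$ and $n\ge a$ that

$$\|y_n\|\le\sum_iy_a(i)\Pr\nolimits_{a,i}(\tau_k>n)+2N(\omega_a-\omega_n)+4\varepsilon_a\omega_a.\tag{5.8}$$

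For large $n$, let $a=a(n)<n$ be the last time with $\omega_a\ge(1+\zeta)\omega_n$. Then $a\to\infty$, and $\omega_a/\omega_n\to1+\zeta$ by (5.7).

Again by (5.7), we can divide $[a,n]$ into $r-k+1$ intervals on each of which $\omega^k$ drops by a factor tending to $(1+\zeta)^{1/(r-k+1)}$. By (R1), each $\omega^l$ with $l\ge k$ drops by at least the same factor. Hence (Q) forces $\Phi_l\to\infty$ on these intervals, and Lemma 3.4 gives

$$\max_{i\in R}\Pr\nolimits_{a,i}(\tau_k>n)\to0.$$

Moreover, $y_a(\bar S\setminus R)=o(\omega_a)$ by (5.2) and (R2). With $Y_n=\|y_n\|/\omega_n$, the inequality (5.8) becomes

$$Y_n\le o(1)\,Y_{a(n)}+2N\zeta+o(1).$$

Since $a(n)<n$, this shows first that $Y_n$ is bounded, and then that $\limsup Y_n\le2N\zeta$. For $x\in T$ it follows that $\limsup|e_n(x)|/w_n(x)\le(2N+1)\zeta$. As $\zeta$ is arbitrary, (5.1) holds on $T_k$, and the induction is complete. Summing (5.1) over $R\setminus S_{opt}$ and using (5.2) gives (5.3).

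Finally, (5.2) is trivial for $R=\bar S$. For $R=S$ it follows from (D), (5.7) and Lemma 4.3. This proves assertion 3. □

## 6 Cuts and depths

Fix a level, and let $D\subset T$ and $Z\subset L\cup T$ be disjoint and nonempty. The *height* of a path at time $n$ is the maximum of $f_n$ along it minus the value of $f_n$ on $T$. Let $d_n(D,Z)$ be the least height of a path from $D$ to $Z$, and put

$$\Sigma(D,Z)=\sum_{n\ge n_0}\exp\big(-d_n(D,Z)/c_n\big).$$

Thus $\Sigma(\{x\},L)$ is Hajek's depth series for the state $x$. Let $I$ be the set of $n\ge n_0$ for which $f_n$ and $f_{n+1}$ order the states differently, ties included.

**Lemma 6.1** *Let $R$ be ranked.*

1. *Let $x\in T$ and $L\neq\emptyset$. If $x$ lies in a trap, then $\Sigma(\{x\},L)<\infty$. The converse holds if $I$ is finite.*
2. *Let $\emptyset\ne D\subset T$ with $D\neq S_{opt}$. If $D$ is a trap, then $\Sigma(D,(L\cup T)\setminus D)<\infty$. The converse holds if $\sum_{n\in I}v_n(H)<\infty$.*

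**Proof** Suppose that $D\subset A_n$ and $A_n\cap Z=\emptyset$. A path of least height from $D$ to $Z$ must leave $A_n$, so

$$\gamma_n\ge g\exp\big(-d_n(D,Z)/c_n\big).\tag{6.1}$$

This proves both direct statements.

Conversely, let $\Sigma(D,Z)<\infty$. Then $d_n=d_n(D,Z)>0$ for large $n$. Let $A_n$ consist of the states that can be reached from $D$ by a path of height less than $d_n$. This set contains $D$, avoids $Z$, and depends only on the order of the states. Each neighbour $j\notin A_n$ of $A_n$ has $v_n(j)\le e^{-d_n/c_n}$. The first term of (3.4) is therefore at most $Ne^{-d_n/c_n}$, which is summable.

In case 1, the set $A_n$ is eventually constant, and its intersection with $T$ is a trap containing $x$. In case 2 we have $A_n\cap T=D$. The second term of (3.4) then vanishes for $n\notin I$ and is at most $v_n(H)$ for $n\in I$. □

For a linear penalization, $R=\bar S$ is ranked and $I$ is finite. Corollary 4.2 and Lemma 6.1 then say that $\Pr(X_n\in S_{opt})\to1$ exactly when the depth series diverges for every nonoptimal state. For symmetric $G$ this recovers the depth criterion of [7] and [11].

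For nonlinear monotone penalizations the depth criterion is false. In the next example two infeasible states act like the gates of a canal lock. One of them is always closed, yet probability passes through.

**Lemma 6.2** *Let $\bar S$ be the path $1-2-3-4-5$, with $G_{ij}=\frac12$ on its edges. Let $S=\{1,3,5\}$, with $f(1)=0$, $f(3)=\alpha>0$ and $f(5)=-1$. In stage $s=2,3,\dots$ make $s^{2s}$ steps with $c=1/\ln s$ and*

$$\big(f_n(2),f_n(4)\big)=\begin{cases}(2s,\,2s+2)&\text{if }s\text{ is even},\\(2s+2,\,2s)&\text{if }s\text{ is odd}.\end{cases}$$

*Both penalties are nondecreasing, and the depth series of state $1$ converges for every $\alpha$. Nevertheless, from every start:*

- *if $\alpha<1$, then (5.1) holds on $S$;*
- *if $\alpha=1$, then $\Pr(X_n=5)\to1$, but (5.1) fails on $S$;*
- *if $\alpha>1$, then $\lim\Pr(X_n=1)>0$.*

**Proof** Monotonicity and (D) are immediate, and we take $R=S$. In a late stage $s$, the depth of state $1$ is $2s+2$. The stage therefore contributes $s^{-2}$ to the depth series.

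On the level of state $3$, every cut containing this state pays at least $s^\alpha/2$ in a late stage $s$, by (6.1). This level has no trap and satisfies its part of (Q).

Consider the level of state $1$, where $v_n(3)=s^{-\alpha}$. The cut that equals $\{1,2,3\}$ in even stages and $\{1\}$ in odd stages pays

$$\tfrac12s^{-2}+s^{-2s}+s^{-\alpha}\tag{6.2}$$

in a late stage $s$.

Conversely, take any cut containing state $1$ during two late stages $s$ and $s+1$. If it excludes $3$ throughout the even stage, it pays at least $\frac12$ on the edges at state $2$. If it includes $3$ throughout the odd stage, it pays at least $\frac12$ on the edges at state $4$. Otherwise state $3$ changes sides. In every case the cut pays at least $(s+1)^{-\alpha}$.

Thus $\{1\}$ is a trap if and only if $\alpha>1$. An interval that begins in stage $s$, and on which $1/c$ grows by at least $\eta>0$, contains all stages strictly between $s$ and $e^\eta s$. For $\alpha<1$ its least capacity therefore tends to infinity, and (Q) holds. For $\alpha=1$, the stages from $s$ to $2s$ have bounded capacity by (6.2), while $1/c$ grows by $\ln2$, so (Q) fails. The assertions now follow from Theorem 4.1, Lemma 4.3 and Theorem 5.1. □

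Two further examples concern our hypotheses.

*Condition (V) cannot be omitted.* Take the path $1-2-3-4$, with $G_{ij}=\frac12$ on its edges. Let $S=\{1,4\}$, $f(1)=0$, $f(4)=-1$ and $c_n=(\ln n)^{-1/2}$ for $n\ge2$. Define diverging penalties by

$$\big(e^{-f_n(2)/c_n},e^{-f_n(3)/c_n}\big)=\begin{cases}(n^{-1/2},\,n^{-1/2})&\text{if }n\text{ is a square},\\(n^{-2},\,n^{-4})&\text{otherwise}.\end{cases}$$

Condition (D) holds. Every cut containing state $1$ pays at least $1/(2s)$ at time $s^2$, so $\{1\}$ is not a trap.

Start in state $1$ at time $m$, and let $\pi_n$ be the probability of being in $2$ at time $n$ without having visited $3$. If $n$ is not a square, then $\pi_{n+1}\le\frac12\pi_n+\frac12n^{-2}$. Hence $\pi_{s^2}\le2^{2-2s}+(s-1)^{-4}$. The probability of ever visiting $3$ is at most $\sum_{n\ge m}n^{-2}+\sum_{s^2\ge m}\pi_{s^2}$, which tends to zero as $m\to\infty$. So the algorithm fails although $S_{opt}$ is the only trap.

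*The return condition is not determined by the graph and the weights.* Take the path $1-2-3-4-5$, with $G_{ij}=q\le\frac12$ on its edges and $S=\{4,5\}$. Put $\ell_s=\lceil2\log_2s\rceil$. Let $w_n(2)/w_n(1)=1$ at the times $s^2$, and $w_n(3)/w_n(2)=1$ at the times $s^2+\ell_s$. At all other times let each ratio be $2^{-n}$. If $f_n(1)$ grows fast enough, all three penalties increase.

Let $q=\frac12$ and start in state $1$ at a late time. With high probability no move with acceptance probability $2^{-n}$ is ever made. A first passage to $3$ then requires the chain to stay in $2$ from time $s^2+1$ to time $s^2+\ell_s$, for some $s$. For a given $s$ this has probability at most $2^{1-\ell_s}\le2s^{-2}$. So with high probability the chain never reaches $S$.

Let $q=\frac14$. From any infeasible state at time $s^2$, the chain can reach $S$ before time $(s+1)^2$, either directly from $3$ or by waiting in $2$ until time $s^2+\ell_s$. For large $s$ this has probability at least a constant times $(3/4)^{\ell_s}$, hence at least a constant times $1/s$. So the chain returns to $S$.

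Traps and condition (Q), by contrast, depend on $G$ only through its graph.

## 7 Concluding remarks

In practice the control parameter is usually lowered in stages. Let $\eta$ be the least difference between two distinct values of $f$, and suppose that $\sum_ce^{-\eta/c}<\infty$ over the values of $c$ that are used. This holds for a geometric decrement with any stage lengths. Then Lemma 2.1(2) and Lemma 6.1(2) apply with $R=S$ to every penalization in the sense of [14], monotone or not. The feasible states that keep a positive probability can then be read off from explicit series.

There is also a simple test for (Q) when (V) holds and $R=S$. Let $d_n$ be the largest depth of a nonoptimal feasible state at time $n$. By (6.1), it suffices that

$$\Big(\frac1{c_{n+1}}-\frac1{c_n}\Big)e^{d_n/c_n}\to0.$$

Lemma 6.2 shows that this test is not necessary. When penalties are raised in turn, the algorithm can stay in equilibrium on $S$ even though a depth series converges.

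Three limitations remain. We have assumed a fixed symmetric generation matrix, whereas Hajek's theorem for the unpenalized case needs only weak reversibility. The constant $\Lambda$ is exponential in $N$, so the finite-time bound (3.13) is useful only asymptotically. Finally, when the infeasible states are not ranked, we have given only sufficient conditions for the return to $S$ and for (5.2). The last example shows that an exact return criterion would have to involve the numerical entries of $G$.
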